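# The Value of Perfect Foresight for the (Micro) Grid under Reversible Wind

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A grid that absorbs wind power can invest in better forecasts or in faster generators. In the worst case, no online dispatch stays within a bounded factor of perfect foresight at equal ramp rates. We prove that the factor is bounded whenever the net load is a bounded function of a stationary reversible Markov process, a class that contains many standard wind models.

Consider any number of continuously ramping generators with quadratic fuel costs on one bus. We give a rule that observes only the current load, knows nothing about its law, and uses no extra ramping capability. Its ramping cost is at most $C\chi$ times that of perfect foresight. Here $C$ is a large absolute constant, and $\chi$ compares the largest market price margin with the smallest price margin or generator headroom. Linear dependence on $\chi$ is necessary. Within this factor, both costs equal an explicit integral of two-point statistics of the load.

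For one generator, the persistence rule is within a factor $2+O((\log p)/p)$ of perfect foresight in the $L^p$ norm of the imbalance as $p\to\infty$, and no causal policy can guarantee less than 2. For mean absolute imbalance and a continuous-time Markov process, the factor is at most 10. Without reversibility it is unbounded.

**Categories and Subject Descriptors:** G.1.6 [Optimization]: Stochastic programming

**General Terms:** Economic dispatch, Ramping constraints, Prophet inequality, Markov type

## 1. INTRODUCTION

Thermal generators change their output slowly, while wind does not. Any resulting mismatch must be covered by a more expensive unit or settled on the spot market. A forecast reduces this cost because it lets a generator start moving before the wind does.

Narayanaswamy, Garg and Jayram [13] studied this problem with the aim of weighing prediction technology against generation resources. Without lookahead, they bound the regret against the best fixed output. With a long lookahead, they bound an additive gap to the best schedule in hindsight. Their bound for several generators depends on the slowest unit, and they ask whether wind statistics can reveal when additional generators pay.

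Later work sharpened the additive bounds, both for ramping constraints [2] and for quadratic switching costs [8]. These bounds need lookahead, and they do not compare the loss with the ramping cost that perfect foresight itself must pay. In the worst case, such a multiplicative comparison requires giving the online player extra speed [5].

Stochastic results are tied to particular models. For Brownian motion, the optimal causal follower of bounded speed is classical [4], market models with ramping have closed-form solutions [11], and causal and clairvoyant pursuit have been compared under an energy criterion [9]. Recent work evaluates perfect endpoint forecasts for offshore wind [6], and gives conditions under which greedy dispatch is as secure as perfect foresight [15].

This leaves three questions. (i) By what factor can any forecast reduce the cost of ramping limits? (ii) Can a rule with no model of the wind come that close? (iii) How does the cost depend on the fleet? We answer them for stationary, bounded, reversible loads on a single bus.

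- For any fleet with quadratic fuel costs, a forecast-free rule is within a factor $O(\chi)$ of perfect foresight at the same ramp rates. Here $\chi$ is the margin parameter of Section 4.1. The constant depends neither on the load nor on the number, costs or ramp rates of the generators (Theorem 6).
- A formula gives both costs within that factor. It shows when a second generator changes the order of the cost (Corollary 7).
- For one generator, the factor in $L^p$ tends to the optimal value 2. For mean absolute imbalance under continuous-time Markov wind, it is at most 10 (Theorems 4 and 5).
- Neither reversibility nor the dependence on $\chi$ can be dropped (Theorem 8).

These are prophet inequalities in the sense of [7]. We know of no earlier one for hard ramp limits that holds uniformly over a comparable class of correlated loads.

### 1.1 Reversible models of wind

Every stationary birth–death chain is reversible, and so is every stationary diffusion on an interval, whatever its marginal distribution. Gaussian processes whose covariance is a mixture of decaying exponentials are functions of reversible Ornstein–Uhlenbeck processes, possibly of infinite dimension. These include the von Kármán model of turbulence. One may also apply any bounded power curve and add independent sites.

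The underlying state need not be observed, and no mixing rate is assumed. As in [13], the load should be read as the residual left after the predictable daily pattern has been scheduled.

## 2. RESEARCH METHODOLOGY AND CONTRIBUTIONS

Our basic statistic is the probability of a *ramp event*, in which the load moves faster than a given speed over some window. For any stationary load, such events bound the clairvoyant cost from below and the cost of persistence from above. However, the two bounds involve different speeds. The gap is real: if the load climbs at exactly the ramp limit, a generator that starts late never catches up.

The key step shows that a reversible load cannot exploit this gap. Its slow ramp events are always paid for by fast ones on shorter time scales. We derive this from the Markov type inequality, which was introduced by Ball [3] and proved for higher moments by Naor, Peres, Schramm and Sheffield [12], using the decomposition of Lyons and Zheng [10].

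For a fleet, we run persistence rules at many speeds and assign their differences to successively faster generators. Matching generators to the time scales of wind was proposed by Apt [1]. What is new here is a construction that respects hard ramp limits and has a matching lower bound.

Section 3 describes the model. Section 4 gives the algorithms and guarantees, and Section 5 gives the lower bounds. Three supporting arguments appear in the appendix.

## 3. MODEL DESCRIPTION

Generators ramp continuously, and imbalance is metered continuously. The net load $x_t$ is stationary and jointly measurable, with values in a compact interval $X$ of length $D$.

**Definition.** The load is *reversible* if $x_t=\varphi(Z_t)$, where $\varphi$ is measurable and $Z$ is a stationary Markov process on a standard Borel space such that $(Z_0,Z_h)$ and $(Z_h,Z_0)$ have the same law for all $h$. We also allow the slotted form $x_t=\varphi(Z_{\lfloor t+U\rfloor})$, where $Z$ is such a chain in discrete time and $U$ is independent and uniform on $[0,1]$.

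Generator $i$ has output $\theta_i$ in a compact interval, with $|\dot\theta_i|\le R_i$ and $0<R_i<\infty$. As in [13], the cost rate is

$$\sum_i(a_i\theta_i^2+b_i\theta_i+c_i)+\lambda^{buy}_t\Big(x_t-\sum_i\theta_i\Big)^+-\lambda^{sell}_t\Big(\sum_i\theta_i-x_t\Big)^+,\tag{1}$$

with $a_i>0$. The *ramping cost* $F_t$ is (1) minus its minimum over the outputs at time $t$. This subtraction keeps a large fuel bill from flattering the ratios.

Write
$$\langle Y\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,Y_t\,dt.$$
This average is subadditive. It is unchanged by time shifts and by adding the derivative of a bounded Lipschitz process. For a given cost rate, perfect foresight pays
$$\mathrm{OPT}=\liminf_{T\to\infty}\frac1T\,\mathbb E\Big[\inf\int_0^T\text{cost}\;dt\Big],$$
where the infimum is over feasible schedules for the realized path. The symbols $c$ and $\lesssim$ denote or hide absolute constants.

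*Note.* Suppose the cost depends only on the current load and outputs. Then OPT is approached by feasible schedules that are jointly stationary with the wind. To see this, cut time into long blocks with a uniformly random offset and take a near-optimal schedule in each. Clip output $i$ to within $R_i\cdot\operatorname{dist}(t,\text{block ends})$ of a fixed feasible value. This joins the blocks at bounded cost per block. We therefore take comparison schedules to be stationary.

The *persistence rule* $P^r$ starts in $X$ and moves toward the current load at speed $r$:
$$\dot P^r_t\in r\,\mathrm{Sgn}(x_t-P^r_t),\qquad \mathrm{Sgn}(0)=[-1,1].$$
This monotone differential inclusion has a unique solution, which is causal and stays in $X$. It is the continuous-time form of the greedy baseline in [13].

## 4. GENERATOR SCHEDULING WITHOUT LOOKAHEAD

### 4.1 The structure of the ramping cost

Put $a=(\sum_i1/a_i)^{-1}$, $w_i=a/a_i$ and $b=\sum_iw_ib_i$, so that $\sum_iw_i=1$. Ignoring capacities, the cheapest way to generate $v$ has the common marginal cost $\pi(v)=2av+b$. Its outputs are
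$$\theta_i^*(v)=w_iv+\frac{b-b_i}{2a_i}.$$

**Margin assumption.** There are $\lambda>0$ and $\chi\ge1$ such that, with $\tau=\lambda/(2a)$:

1. Both $\lambda_t^{buy}-\pi(x_t)$ and $\pi(x_t)-\lambda_t^{sell}$ always lie in $[\lambda,\chi\lambda]$.
2. The output $\theta_i^*(v)$ is within capacity for every $i$ and every $v$ within distance $\tau$ of $X$.

The second condition gives each generator headroom $\lambda$ in marginal cost. Smaller positive headroom can be handled by decreasing $\lambda$ and increasing $\chi$. Prices are otherwise arbitrary.

Describe generator $i$ by its *set-point* $v_i$, defined by $\theta_i=\theta_i^*(v_i)$. The ramp limit becomes $|\dot v_i|\le r_i:=R_i/w_i$, and total output is $\bar v=\sum_iw_iv_i$.

**Lemma 1.** *Under the margin assumption, $aH\le F\le2\chi aH$, where*
$$H=\sum_iw_i(v_i-x)^2+\tau|x-\bar v|.$$

**Proof.** Expand each fuel cost about $\theta_i^*(x)$. The excess of (1) over its value there is
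$$a\sum_iw_i(v_i-x)^2+(\lambda^{buy}-\pi(x))(x-\bar v)^++(\pi(x)-\lambda^{sell})(\bar v-x)^+.$$
This is nonnegative, so it equals $F$. Now use $\lambda=2a\tau$. □

### 4.2 Ramp events

Define
$$\nu_r(\ell)=\sup_{0\le h\le\ell/r}\Pr(|x_h-x_0|>\ell).$$
This is the probability of a change of size $\ell$ that outruns speed $r$. It is nonincreasing in $r$.

For $p\ge1$, let $\mathcal F_p$ consist of the penalties $f:[0,\infty)\to[0,\infty)$ such that
$$k^{1/2}f(\ell)\le f(k\ell)\le k^pf(\ell)\qquad\text{for all real }k\ge1.$$
For such $f$, set
$$S_f(r)=\int_0^\infty\nu_r(\ell)f(\ell)\,\frac{d\ell}{\ell}.$$

**Lemma 2.** *Let $f\in\mathcal F_p$. For every stationary bounded load, and every jointly stationary $\vartheta$ with $|\dot\vartheta|\le r$,*
$$S_f(2r)\le4^{p+1}\,\mathbb Ef(|x_0-\vartheta_0|),\qquad\langle f(|x-P^r|)\rangle\le45\cdot4^p\,S_f(r/4).$$

**Proof.** Let $y=x-\vartheta$. If $h\le\ell/(2r)$ and $|x_h-x_0|>\ell$, then $|y_0|+|y_h|>\ell/2$. Hence $\nu_{2r}(\ell)\le2\Pr(4|y_0|>\ell)$. The first bound follows from $\int_0^uf(\ell)\,d\ell/\ell\le2f(u)$.

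For the second, write $\theta=P^r$ and $e=x-\theta$. Fix $\ell$, put $h=4\ell/r$, and for $t\ge h$ let
$$B=\{s\in[t-h,t]:|x_s-x_t|>\ell\}.$$
Each $s$ belongs to $B$ with probability at most $\nu_{r/4}(\ell)$. Outside an event of probability $9\nu_{r/4}(\ell)$, we therefore have $|B|\le h/8$ and $t-h\notin B$. Assume this, and suppose that $e_t>2\ell$.

Let $s\in[t-h,t]$. If $\theta<x_t-\ell$ throughout $(s,t]$, then $\theta$ rises at speed $r$ on $(s,t]\setminus B$. Thus
$$\theta_t-\theta_s\ge r(t-s)-2r|B|\ge r(t-s)-\ell.\tag{2}$$
A last time $s\in[t-h,t]$ with $\theta_s=x_t-\ell$ would contradict (2), because $\theta_t<x_t-2\ell$. So (2) holds at $s=t-h$, and gives $e_{t-h}>4\ell$. The case $e_t<-2\ell$ is symmetric.

Put $G(u)=\langle\mathbf 1\{|e|>u\}\rangle$. We have shown that $G(2\ell)\le9\nu_{r/4}(\ell)+G(4\ell)$. Since $G$ vanishes beyond $D$,
$$G(2\ell)\le9\sum_{k\ge0}\nu_{r/4}(2^k\ell).$$
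Finally, $f(u)\le\frac{4^p}{\ln2}\int_0^{u/2}f(\ell)\,d\ell/\ell$. The reverse Fatou lemma gives
$$\langle f(|e|)\rangle\le\frac{9\cdot4^p}{\ln2}\sum_{k\ge0}2^{-k/2}\,S_f(r/4)\le45\cdot4^pS_f(r/4).\qquad□$$

The next lemma closes the gap between the speeds $r/4$ and $2r$.

**Lemma 3.** *For a reversible load, $f\in\mathcal F_p$ and $K\ge1$,*
$$S_f(r)\le(cK^{12}p^8)^p\,S_f(Kr).$$

**Proof.** Put $q=4p$ and
$$\omega(h,\ell)=\sup_{u\le h}\mathbb E\min(|x_u-x_0|/\ell,1)^q,\qquad W(\ell)=\omega(\ell/r,\ell)\ge\nu_r(\ell).$$
Take $n=\lceil2\cdot64^4K^4p^2\rceil$, $M=64\sqrt{pn}$ and $h=\ell/(nr)$. Lemma 10 in Appendix A gives $W(\ell)\le M^q\omega(h,\ell)$.

For $u\le h$, the event $|x_u-x_0|>K\ell/n$ has probability at most $\nu_{Kr}(K\ell/n)$. Off this event,
$$\frac{|x_u-x_0|}{\ell}\le\frac Kn\min\Big(\frac{|x_u-x_0|}{\ell/n},1\Big).$$
Consequently,
$$W(\ell)\le M^q\,\nu_{Kr}(K\ell/n)+(MK/n)^q\,W(\ell/n).$$
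The integral $J=\int_0^\infty W(\ell)f(\ell)\,d\ell/\ell$ is finite, since $W(\ell)\le\min(1,(D/\ell)^q)$. Integrating the last display gives
$$J\le(M^4n)^pS_f(Kr)+(64^4K^4p^2/n)^pJ.$$
The last coefficient is at most $1/2$. Hence $S_f(r)\le J\le2(M^4n)^pS_f(Kr)$. □

### 4.3 A single generator

Consider one generator with ramp limit $R$ whose range contains $X$, and let the cost rate be $f(|x-\theta|)$. Write $\mathrm{PER}_f$ for the cost of $P^R$ and $\mathrm{OPT}_f$ for the cost of perfect foresight. No margin assumption is needed here.

**Theorem 4.** *For a reversible load and $f\in\mathcal F_p$, the quantities $\mathrm{OPT}_f$, $\mathrm{PER}_f$ and $S_f(R)$ agree within factors depending only on $p$. For $f(\ell)=\ell^p$,*
$$\mathrm{PER}_f^{1/p}\le\big(1+(cp^9)^{1/p}\big)\,\mathrm{OPT}_f^{1/p}.\tag{3}$$

The factor in (3) is bounded over all $p\ge1$, and is $2+O((\log p)/p)$ as $p\to\infty$.

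**Proof.** The first claim follows from Lemmas 2 and 3 and $\mathrm{OPT}_f\le\mathrm{PER}_f$. For (3), see Appendix B. □

The market charges for absolute imbalance. For this penalty a different argument gives a small constant, and it also tolerates some irreversibility. For a stationary continuous-time Markov process, put
$$\mathcal E_\delta(g,h)=\delta^{-1}\,\mathbb E\big[g(Z_0)\,(h(Z_0)-h(Z_\delta))\big].$$
Let $\kappa_\delta\ge0$ be the least constant such that $\mathcal E_\delta(g,h)\le\kappa_\delta\sqrt{\mathcal E_\delta(g,g)\mathcal E_\delta(h,h)}$ for all bounded $g,h$. Let $\kappa=\liminf_{\delta\to0}\kappa_\delta$ be the *sector constant*. It is finite for every irreducible finite chain. Under reversibility, $\kappa\le1$ by Cauchy–Schwarz.

**Theorem 5.** *Let $x_t=\varphi(Z_t)$ be bounded, where $Z$ is a stationary continuous-time Markov process with $\kappa<\infty$. For $f(\ell)=\ell$,*
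$$\mathrm{PER}_f\le(2+8\kappa^2)\,\mathrm{OPT}_f.$$
*In particular, the factor is at most 10 when $Z$ is reversible.*

**Proof.** Conditioning the clairvoyant schedule on the present state gives a function that is close to $\varphi$ and has small energy $\mathcal E_\delta$. Any such function certifies that persistence performs well. See Appendix C for the details. □

### 4.4 Multiple generators

Order the generators so that $r_1\ge r_2\ge\cdots$. Split $(0,1]$ into consecutive intervals $I_i$ of lengths $w_i$, and put $r(s)=r_i$ on $I_i$. The function
$$\rho(s)=\frac1{1-s}\int_s^1r(u)\,du$$
is the speed of the fleet after its fastest fraction $s$ is removed. It is nonincreasing, and $\rho(s)\le r(s)$. Define
$$\Sigma=\int_0^1\int_0^{L(s)}\nu_{\rho(s)}(\ell)\,\ell\,d\ell\,\frac{ds}{s^2},\qquad L(s)=\begin{cases}\tau s,&s\le1/2,\\ \infty,&s>1/2.\end{cases}\tag{4}$$

**The algorithm.** Let $V(\sigma)$ be the piecewise linear interpolation, in $\sigma$, of the trajectories $V(2^k)=P^{2^k}$ for $k\in\mathbb Z$. Put $s_j=2^{-j}$ and $\sigma_j=\int_{s_j}^1r(u)\,du$. Define
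$$U_1=2\int_{1/2}^1P^{r(s)/12}\,ds,\qquad U_j=V(\sigma_{j-1}/12)\quad(j\ge2).$$
With $[\,\cdot\,]_\tau$ denoting clipping to $[-\tau,\tau]$, set
$$v(s)=\begin{cases}P^{r(s)/12},&s>1/2,\\[2pt] U_1+\big[(U_j-U_{j-1})/s_j\big]_\tau,&s_j<s\le s_{j-1},\ j\ge2.\end{cases}$$
Generator $i$ takes as its set-point the average of $v(s)$ over $I_i$. Only finitely many persistence rules are involved. Let $\mathrm{ALG}=\langle F\rangle$ be the resulting ramping cost.

**Theorem 6.** *There is an absolute constant $C$ with the following property. For every reversible load and every fleet satisfying the margin assumption, the algorithm is feasible and*
$$C^{-1}a\Sigma\le\mathrm{OPT}\le\mathrm{ALG}\le C\chi\,a\Sigma.$$

**Proof.** *Feasibility.* The trajectory $V(\sigma)$ has speed at most $\sigma$. The difference $V(\sigma')-V(\sigma)$ has speed at most $3|\sigma'-\sigma|$, because $(P^{2^{k+1}}-P^{2^k})/2^k$ has speed at most 3.

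For $j\ge3$, we have $\sigma_{j-1}-\sigma_{j-2}\le2s_jr(s_{j-1})$. So $(U_j-U_{j-1})/s_j$ has speed at most $r(s_{j-1})/2$. The same holds for $j=2$, since $U_1$ and $U_2$ have speeds at most $r(s_1)/12$ and $r(s_1)/24$. Hence $|\dot v(s)|\le r(s)$ for all $s$. Also, $v(s)$ stays within $\tau$ of $X$. Averaging over $I_i$ preserves both properties.

*An equivalent formula.* Define penalties in $\mathcal F_2$ by
$$f_s(\ell)=\min\{\ell^2/s,\ \tau^{3/2}(s\ell)^{1/2}\}\quad(s\le1/2),\qquad f_s(\ell)=\ell^2/s\quad(s>1/2).$$
Put $\Sigma'=\int_0^1S_{f_s}(\rho(s))\,ds/s$. We claim that
$$\Sigma\le\Sigma'\le5\Sigma.\tag{5}$$
The two integrands agree where $\ell\le L(s)$. Fix $\ell$ and let $s^*=\min(\ell/\tau,1/2)$. The extra part of $\Sigma'$ comes from $s\le s^*$. Since $\nu_{\rho(s)}(\ell)$ is nondecreasing in $s$, this part is at most
$$2\nu_{\rho(s^*)}(\ell)\,\tau^{3/2}(s^*/\ell)^{1/2}\le2\nu_{\rho(s^*)}(\ell)\,\ell/s^*.$$
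The range $s^*<s<2s^*$ contributes at least a quarter of this amount to $\Sigma$. This proves (5).

*Lower bound.* Take any stationary feasible schedule. Put $d(s)=v_i-x$ on $I_i$, and
$$y=x-\bar v,\qquad Y_s=\frac1{1-s}\int_s^1d(u)\,du.$$
The trajectory $x+Y_s$ has speed at most $\rho(s)$. Lemmas 2 and 3 give $S_{f_s}(\rho(s))\lesssim\mathbb Ef_s(|Y_s|)$.

On $s>1/2$, Hardy's inequality gives $\int_{1/2}^1Y_s^2\,ds/s^2\le16\int_0^1d^2$. For $s\le1/2$, we have $|Y_s|\le2|y|+2|\int_0^sd|$, so
$$\frac{f_s(|Y_s|)}s\lesssim\frac{f_s(|y|)}s+\Big(\frac1s\int_0^sd\Big)^2.$$
Splitting at $s=|y|/\tau$ shows that the first term integrates to at most $3\tau|y|$. By Hardy's inequality, the second integrates to at most $4\int_0^1d^2$. Thus $\Sigma'\lesssim\mathbb EH$, and Lemma 1 gives $a\Sigma\lesssim\mathrm{OPT}$.

*Upper bound.* For the algorithm, write
$$e_j=x-U_j,\qquad t_j=\tau s_j,\qquad m_j=\frac{\min(e_j^2,t_j^2)}{s_j},\qquad Q=\int_{1/2}^1(v(s)-x)^2ds.$$
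By Jensen's inequality, $e_1^2\le2Q$ and $m_1\le4Q$. The fast half satisfies
$$\int_0^{1/2}(v(s)-x)^2ds\le e_1^2+2\sum_{j\ge2}\frac{\min((e_{j-1}-e_j)^2,t_j^2)}{s_j}\le e_1^2+12\sum_{j\ge1}m_j.$$
The imbalance is
$$y=e_1-\sum_{j\ge2}[e_{j-1}-e_j]_{t_j}.$$
Let $k$ be the first index with $|e_k|>t_k/3$. No term with $2\le j<k$ is clipped, so those terms telescope. There are three cases.

- If there is no such $k$, then $y=\lim_je_j=0$.
- If $k\ge2$, then $|y|\le|e_{k-1}|+2t_k\le3t_k$, so $\tau|y|\le27m_k$.
- If $k=1$, then $|y|\le4|e_1|$ and $\tau\le6|e_1|$, so $\tau|y|\le24e_1^2$.

Averaging over the $I_i$ preserves $y$ and cannot increase the quadratic term. Hence $H\lesssim Q+\sum_{j\ge2}m_j$ at every instant.

By Lemmas 2 and 3, every $f\in\mathcal F_2$ satisfies
$$\langle f(|x-P^{r'}|)\rangle\lesssim S_f(r)\qquad\text{whenever }r'\ge r/48.$$
Since $r(s)\ge\rho(s)$, this gives $\langle Q\rangle\lesssim\Sigma'$.

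For $j\ge2$, the trajectory $U_j$ is a convex combination of two persistence rules, each of speed at least $\sigma_{j-1}/24\ge\rho(s_{j-1})/48$. Also $m_j\le f_{s_j}(|e_j|)$, and $f_{s_j}\le4f_s$ for $s_{j-1}<s<s_{j-2}$. Therefore
$$\langle m_j\rangle\lesssim S_{f_{s_j}}(\rho(s_{j-1}))\lesssim\int_{s_{j-1}}^{s_{j-2}}S_{f_s}(\rho(s))\,\frac{ds}s.$$
We may sum these bounds because $m_j\le\tau^2s_j$. This yields $\langle H\rangle\lesssim\Sigma'$. Lemma 1 and (5) complete the proof. □

Any forecast-based policy costs at least OPT. Theorem 6 therefore limits the benefit of every forecasting technology, at every horizon.

### 4.5 When a second generator pays

Measured wind power has a Kolmogorov spectrum over a wide range of frequencies [1]. This corresponds to increments of order $h^{1/3}$. Consider a slow generator $(a_S,R_S)$ and a fast one $(a_F,R_F)$, with $a_F\ge3a_S$ and $R_F\ge R_S$.

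**Corollary 7.** *Under the hypotheses of Theorem 6, suppose that $\|x_h-x_0\|_4\le c_2\beta h^{1/3}$ for all $h$, and $\|x_h-x_0\|_2\ge c_1\beta h^{1/3}$ for $h\le(\beta/R_S)^{3/2}$. Put $\ell_r=(\beta^3/r)^{1/2}$. Up to factors depending only on $c_1$, $c_2$ and $\chi$, both OPT and ALG equal*
$$a_S\,\ell_{R_S}^2+\min\{\lambda\ell_{R_S},\ a_F\,\ell_{R_S}^2\}+\lambda\,\ell_{R_S+R_F}.$$

**Proof.** Constants in this proof may depend on $c_1$ and $c_2$. Let $r\ge R_S$. Markov's inequality gives $\nu_r(\ell)\lesssim(\ell_r/\ell)^{8/3}$. The Paley–Zygmund inequality gives $\nu_r(\ell)\gtrsim1$ below a fixed multiple of $\ell_r$. So the inner integral in (4) has order $\min(L(s),\ell_{\rho(s)})^2$.

Let $w=a/a_F\le1/4$. For $s>w$, the speed $\rho(s)$ has order $R_S$. The contribution of this range has order $\ell_{R_S}^2+\min(\tau\ell_{R_S},\ell_{R_S}^2/w)$, and the range $(w/2,w)$ contributes no larger order.

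For $s<w/2$, the speed has order $R_S+R_F$, and the contribution has order $\min(\tau\ell_{R_S+R_F},\tau^2w)$. If the second entry is smaller, then $\ell_{R_S}>\tau w$, and the previous contribution already dominates $\tau\ell_{R_S+R_F}$. Multiply by $a$ to finish. □

The slow generator alone has a cost of order $a_S\ell_{R_S}^2+\lambda\ell_{R_S}$. For fixed $\chi$, the second unit therefore saves a large factor exactly when $R_F\gg R_S$ and $a_F\ell_{R_S}\ll\lambda$. A forecast can save only a bounded factor.

## 5. LOWER BOUNDS FOR CAUSAL SCHEDULING

In this section, a causal policy may know the law of $Z$, observe its past and present, and randomize.

**Theorem 8.** *Already for one generator:*

*(a) For each $p\ge1$, causal policies cannot guarantee an $L^p$ factor below 2 on continuous-time reversible loads.*

*(b) Under the hypotheses of Theorem 6, they cannot guarantee a ratio below $(\chi+1)/2$.*

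*(c) On bounded functions of stationary Markov processes, they cannot guarantee any finite $L^p$ factor. This remains true if the law of the load is invariant under time reversal.*

**Proof.** Take $R=1$ throughout.

(a) Let the load flip between 0 and 1 at rate $\gamma\to0$. Its centered moving average over a window of length 1 is feasible, and costs $(1+o(1))\gamma2^{-p}/(p+1)$.

Consider a causal policy of cost at most $\gamma$, and fix $\epsilon>0$. Its error exceeds $\epsilon$ for at most a fraction $\gamma/\epsilon^p$ of the time. Flips have constant intensity given the past. So flips that find an error at most $\epsilon$, and are followed by a unit interval without flips, occur at rate $(1-o(1))\gamma$. Each costs at least $(1-\epsilon)^{p+1}/(p+1)$. Let $\gamma\to0$ and then $\epsilon\to0$.

(b) Use the same load, with shortfall margin $\chi\lambda$ and surplus margin $\lambda$. The schedule $\sup_s(x_s-|t-s|)$ has no shortfall and costs at most $\gamma(\lambda/2+a/3)$. By the argument in (a), every causal policy pays at least $(1-o(1))\gamma(\chi+1)\lambda/4$. Now let $a\to0$.

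(c) Repeat the following cycle, with independent fair signs $\xi$ and a uniformly random time offset. The load rests at 0 for two time units and jumps to $\xi$. It then moves at unit speed to $(n+1)\xi$, returns at unit speed to $\xi$, and jumps back to 0. The state consists of the phase and, during an excursion, its sign.

Perfect foresight ramps during the rests and pays at most 1 per cycle. A causal output $\theta$ at the first jump is independent of $\xi$. Its error remains at least $(1-\xi\theta)^+$ for the next $n$ time units. By Jensen's inequality, it pays at least $n$ per cycle in expectation. □

## 6. CONCLUSIONS AND FUTURE WORK

On one bus, with reversible wind and bounded $\chi$, the order of the ramping cost is determined by the fleet and by the frequency of ramp events. Forecasts affect only the constant.

The constants obtained through Lemma 3 are very large, so Theorem 6 is a statement about orders of magnitude. Theorem 5 suggests that the true constants are modest. In its reversible case, the best constant lies between 2 and 10, and we have not determined it. Transmission constraints, storage and unit commitment are not covered.

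## APPENDIX

## A. LEMMAS ON REVERSIBLE LOADS

For finite chains, Lemma 9 is Theorem 4.5 of [12] up to the constant. We repeat the argument to cover general state spaces and slotted loads. It uses the following inequality for martingale differences $d_k$ and $q\ge2$ [14]:
$$\Big\|\sum_kd_k\Big\|_q^2\le(q-1)\sum_k\|d_k\|_q^2.\tag{6}$$

**Lemma 9.** *For a reversible load, bounded measurable $\phi$, $q\ge2$ and integer $n\ge1$,*
$$\|\phi(x_{nh})-\phi(x_0)\|_q\le8\sqrt{qn}\,\|\phi(x_h)-\phi(x_0)\|_q.$$

**Proof.** First let $Y_k=\phi(\varphi(Z_{kh}))$, with $h$ an integer if $Z$ is a discrete chain. By reversibility,
$$\mu_k:=\mathbb E[Y_{k+1}\mid Z_{kh}]=\mathbb E[Y_{k-1}\mid Z_{kh}].$$
For even $n$, summing over odd $k$ between 0 and $n$ gives
$$Y_n-Y_0=\sum_k(Y_{k+1}-\mu_k)-\sum_k(Y_{k-1}-\mu_k).$$
These are sums of forward and backward martingale differences, respectively. Each term has norm at most $2\|Y_1-Y_0\|_q$. Apply (6), and add one step when $n$ is odd. This gives
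$$\|Y_n-Y_0\|_q\le4\sqrt{qn}\,\|Y_1-Y_0\|_q,$$
which settles the continuous-time case.

For a slotted load, let $\alpha(k)$ be the norm of the increment over $k$ slots. Write $h=k+u$ with $k$ an integer and $0\le u<1$. The increment over $h$ has $q$th moment $(1-u)\alpha(k)^q+u\alpha(k+1)^q$.

A window of length $nh$ crosses $(n-J)k+J(k+1)$ slot boundaries, where $J\in\{0,\dots,n\}$ is independent of $Z$ and has mean $nu$. The triangle inequality and the bound just proved give
$$\alpha(nk+J)^q\le(8\sqrt{qn})^q\big[(1-J/n)\,\alpha(k)^q+(J/n)\,\alpha(k+1)^q\big].$$
Take expectations. □

**Lemma 10.** *For a reversible load, $q\ge3$, $\ell>0$ and integer $n\ge1$,*
$$\mathbb E\min(|x_{nh}-x_0|/\ell,1)^q\le(32\sqrt{qn})^q\,\mathbb E\min(|x_h-x_0|/\ell,1)^q.$$

**Proof.** Let $\phi_z(x)=(1-|x/\ell-z|)^+$. For $x\le x'$, put $u=\min((x'-x)/\ell,1)$. The difference $|\phi_z(x)-\phi_z(x')|$ is at most $u$, and it vanishes outside a set of $z$ of measure 4. It is at least $u/2$ for $z\in[x/\ell-1/2,\,x/\ell]$. Hence
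$$\tfrac12(u/2)^q\le\int|\phi_z(x)-\phi_z(x')|^q\,dz\le4u^q.$$
Apply Lemma 9 to each $\phi_z$ and integrate. □

## B. THE FACTOR TWO FOR HIGH MOMENTS

We prove (3). Let $\vartheta$ be a stationary feasible schedule. Projecting onto $X$ only improves it, so assume that it takes values there. Put
$$y=x-\vartheta,\qquad z=\vartheta-P^R,\qquad\zeta=P^{R/2}-P^R,$$
and write $\|\cdot\|=\langle|\cdot|^p\rangle^{1/p}$. Lemmas 2 and 3, applied to both persistence rules, give $\|\zeta\|\le cp^8\|y\|$.

When $|z|>|y|$, the error $x-P^R=y+z$ has the sign of $z$, so $\dot P^R=R\operatorname{sgn}z$. At such times,
$$\tfrac{d}{dt}|z|\le0,\qquad\dot\zeta\operatorname{sgn}z\le-R/2.$$
At all times, $|\dot z|\le2R$ and $|\dot\zeta|\le3R/2$.

The process $|z|^{p+1}$ is bounded, so its upward and downward variations have the same long-run average. It rises only when $|z|\le|y|$. Therefore
$$\langle|z|^p|\dot z|\rangle\le4R\|y\|^p.$$
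The bounded potential $\Psi=\zeta\,|z|^p\operatorname{sgn}z$ satisfies
$$\dot\Psi\le-\tfrac R2|z|^p+2R|y|^p+p\,|z|^{p-1}|\zeta|\,|\dot z|.$$
By Hölder's inequality with weight $|\dot z|$,
$$\langle|z|^{p-1}|\zeta|\,|\dot z|\rangle\le(4R\|y\|^p)^{1-1/p}(2R\|\zeta\|^p)^{1/p}\le4Rcp^8\|y\|^p.$$
Averaging the inequality for $\dot\Psi$ gives $\|z\|^p\le(4+8cp^9)\|y\|^p$. Since $\|x-P^R\|\le\|y\|+\|z\|$, this proves (3). □

## C. THE FACTOR TEN FOR ABSOLUTE IMBALANCE

We prove Theorem 5. Let $\vartheta$ be a feasible schedule in $X$, jointly stationary with $Z$. Put
$$O=\mathbb E|x_0-\vartheta_0|,\qquad g(z)=\mathbb E[\vartheta_0\mid Z_0=z].$$
Then $\mathbb E|x_0-g(Z_0)|\le O$.

*Step 1: $g$ has small energy.* Let $E_t^-$ and $E_t^+$ be conditional expectation given $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t}$, respectively. Put $N_t=E_t^--E_t^+$ and $d=\vartheta_\delta-\vartheta_0$. The operator $N_t$ is self-adjoint with norm at most 1 on $L^2$. Since $N_tx_t=0$, we have $\|N_t\vartheta_t\|_1\le2O$.

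By stationarity, $\mathbb E[\vartheta_tN_t\vartheta_t]$ does not depend on $t$. Hence
$$\mathbb E[\vartheta_0(N_\delta-N_0)\vartheta_0]=-2\,\mathbb E[d\,N_\delta\vartheta_\delta]+\mathbb E[d\,N_\delta d]\le4RO\delta+R^2\delta^2.$$
Both $E_\delta^--E_0^-$ and $E_0^+-E_\delta^+$ are orthogonal projections. The left side therefore equals $\|W_-\|_2^2+\|W_+\|_2^2$, where
$$W_-=(E_\delta^--E_0^-)\vartheta_0,\qquad W_+=(E_0^+-E_\delta^+)\vartheta_0.$$
The Markov property gives
$$\mathbb E[W_--W_+\mid Z_0,Z_\delta]=g(Z_\delta)-g(Z_0)-\mathbb E[d\mid Z_\delta].$$
Thus $\|g(Z_\delta)-g(Z_0)\|_2\le(8RO\delta+2R^2\delta^2)^{1/2}+R\delta$. As $\delta\to0$,
$$\mathcal E_\delta(g,g)=\frac1{2\delta}\|g(Z_\delta)-g(Z_0)\|_2^2\le4RO+o(1).\tag{7}$$

*Step 2: small energy certifies persistence.* Let $\theta=P^R$. Write $[\,\cdot\,]$ for expectation averaged over $t\in[0,T]$, and put
$$A=[\,|x-\theta|\,],\qquad u_t=\frac{\theta_{t+\delta}-\theta_t}{\delta},\qquad\bar\theta(z)=\frac1T\int_0^T\mathbb E[\theta_t\mid Z_t=z]\,dt.$$
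Below, $o(1)$ refers to $T\to\infty$ and $\delta\to0$, uniformly over functions $h$ with values in $X$.

The average of $\delta^{-1}(\theta_{t+\delta}h(Z_{t+\delta})-\theta_th(Z_t))$ telescopes to $O(1/T)$. Since $\theta$ is causal, the Markov property gives
$$[u_th(Z_{t+\delta})]=\mathcal E_\delta(\bar\theta,h)+o(1).$$
Next, $\dot\theta x=R|x-\theta|+\frac d{dt}(\theta^2/2)$. A bounded, measurable, stationary process is continuous in $L^1$, so
$$[u_tx_{t+\delta}]=RA+o(1).$$
Subtracting these two equations and using $|u_t|\le R$, we obtain
$$|\mathcal E_\delta(\bar\theta,h)-RA|\le R\,\mathbb E|x_0-h(Z_0)|+o(1).\tag{8}$$

By Jensen's inequality, $\mathbb E|x_0-\bar\theta(Z_0)|\le A$. So (8) with $h=\bar\theta$ gives $\mathcal E_\delta(\bar\theta,\bar\theta)\le2RA+o(1)$.

Now take $h=g$ in (8), and use (7) and the definition of $\kappa_\delta$. Pass to the limit along sequences with $A\to\mathrm{PER}_f$ and $\kappa_\delta\to\kappa$. This yields
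$$\mathrm{PER}_f\le O+\kappa\sqrt{8\,O\,\mathrm{PER}_f}\le O+\tfrac12\mathrm{PER}_f+4\kappa^2O.$$
Rearrange and let $O$ approach $\mathrm{OPT}_f$. □
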